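# A Short Regret Analysis of Sliding-Window Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliding-Window Thompson Sampling (SW-TS) is a Bayesian algorithm for Multi-Armed Bandit (MAB) problems whose rewards change over time. Trovò, Paladino, Restelli, and Gatti (2020) state explicit bounds on its dynamic pseudo-regret under abrupt changes, under smooth changes, and under both together. Their proofs are long and contain a step now known to be invalid. In this paper, we give a short, self-contained proof of all three bounds, under the original assumptions and with constants no larger than the original ones. The proof uses the log-concavity of the Beta density, one likelihood-ratio supermartingale, and the Cauchy–Schwarz inequality.

## 1. Introduction

In a non-stationary MAB problem, old observations may be misleading. SW-TS deals with this by running Thompson Sampling (Thompson, 1933) on the observations of the last $\tau$ rounds only.

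The algorithm plays a suboptimal arm either because that arm's sample is too high or because the optimal arm's sample is too low. The first case is easy to handle. The second is the difficult one, since an underestimated arm is rarely played and its estimate is slow to recover. A sliding window adds an obstacle: the number of observations in the window depends on their values, so, given that number, their sum need not be Binomial.

We never condition on that number. We bound the cost of underestimation by a multiple of the square root of the total cost, and then solve the resulting inequality. Our contributions are the following:

- we reduce the analysis to four elementary lemmas, with no Beta–Binomial identity, Binomial tail estimate, posterior quantile, or peeling argument;
- we prove the main result of Trovò et al. (2020), their Theorem 3, together with their Theorem 2, with leading constant 46 in place of 52;
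- we prove their Theorem 1 from the same lemmas, including its dependence on the gap of each arm in each phase.

## 2. Related Works

Garivier and Moulines (2011) and Combes and Proutiere (2014) analyze frequentist sliding-window algorithms under abrupt and smooth changes, respectively. Our way of counting pulls window by window is theirs.

Trovò et al. (2020) adapt the stationary analysis of Kaufmann, Korda, and Munos (2012). Fiandri, Metelli, and Trovò (2024, Appendix D) point out an error in Equations (18)–(21) and (70)–(72) of that adaptation. There, a bound on the number of rounds in which an arm has few observations *and is played* is applied to all the rounds in which it has few observations. Fiandri et al. give a corrected analysis, in the line of Agrawal and Goyal (2013), which is the closest work to ours. It covers more general environments, but its bounds are stated with unspecified constants and a single smallest gap, so they do not imply the original inequalities.

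Our ingredients have precedents. Agrawal and Goyal (2013) introduce the idea of charging suboptimal plays to plays of the optimal arm. They bound the resulting odds through delicate estimates of Binomial sums, which we replace with a standard property of log-concave densities (Bagnoli & Bergstrom, 2005). Mixtures of likelihood ratios are classical (Robbins, 1970), and related martingales are used for Thompson Sampling by Liu and Li (2016) and by Jaiswal, Pati, Bhattacharya, and Mallick (2023). Finally, our use of the Cauchy–Schwarz inequality resembles the information-ratio argument of Russo and Van Roy (2016) and its self-bounding version by Bubeck and Sellke (2019), both of which concern Bayesian regret.

## 3. Problem Formulation

There are $K\ge2$ arms and $N$ rounds. The rewards $X_{i,t}\sim Be(\mu_{i,t})$ are independent. At round $t$, the learner plays an arm $i_t$ and observes $X_{i_t,t}$. The dynamic pseudo-regret is
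$$\overline R_N:=\mathbb E\sum_{t=1}^N\Big(\max_i\mu_{i,t}-\mu_{i_t,t}\Big).$$
The following settings are those of Trovò et al. (2020).

### 3.1 Abruptly Changing Setting

In an AC-MAB, the horizon is partitioned into $B_N$ intervals, called phases, of lengths $N_1,\dots,N_{B_N}$. The means are constant in each phase $\phi$, and $\Delta_{i,\phi}$ is the gap between the best mean and that of arm $i$.

**Assumption 1.** $B_N\le BN^\alpha$, *for some $B>0$ and $\alpha\in[0,1]$.*

### 3.2 Smoothly Changing Setting

Let $\mathcal F_{\Delta,N}$ be the set of rounds $t$ at which $|\mu_{i,t}-\mu_{j,t}|<\Delta$ for some $i\ne j$. An SC-MAB satisfies the next two assumptions.

**Assumption 2.** $|\mu_{i,t}-\mu_{i,s}|\le\sigma|t-s|$ *for all arms $i$ and rounds $s,t$.*

**Assumption 3.** *There are $F>0$, $\beta\in[0,1]$, and $\Delta_0\in(0,1)$ such that $|\mathcal F_{\Delta,N}|\le F\Delta N^\beta$ for all $0<\Delta<\Delta_0$.*

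Letting $\Delta\uparrow\Delta_0$ extends the last inequality to $\Delta=\Delta_0$.

### 3.3 Abruptly and Smoothly Changing Setting

An ASC-MAB satisfies Assumptions 1 and 3, and its means may drift within a phase.

**Assumption 4.** *The inequality of Assumption 2 holds whenever $s$ and $t$ lie in the same phase.*

## 4. Sliding-Window Thompson Sampling Algorithm

### 4.1 The Algorithm

The window at round $t$ is $W_t:=\{\max\{1,t-\tau\},\dots,t-1\}$. Let $T_{i,t}$ be the number of pulls of arm $i$ in $W_t$, and let $S_{i,t}$ be their total reward. SW-TS independently draws
$$\vartheta_{i,t}\sim\mathrm{Beta}(S_{i,t}+1,\;T_{i,t}-S_{i,t}+1)$$
and plays the arm with the largest sample.

The original bounds are expressed through
$$C_\tau(x):=\frac{52\log\tau}{x^2}+\log\tau+5+\frac{19}{\log\tau}.$$
They are vacuous for $\tau=1$, so we take $\tau\ge2$.

### 4.2 Finite-Time Analysis in the Abruptly Changing Setting

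**Theorem 1.** *In an AC-MAB, SW-TS satisfies*
$$\overline R_N\le2\tau BN^\alpha+\sum_{\phi=1}^{B_N}\frac{N_\phi}{\tau}\sum_{i:\Delta_{i,\phi}>0}\left(\frac{52\log\tau}{\Delta_{i,\phi}}+4\Delta_{i,\phi}\right).$$

Term by term, this is at most the original bound $K\tau BN^\alpha+\sum_{i,\phi}\Delta_{i,\phi}\frac{N_\phi}{\tau}C_\tau(\Delta_{i,\phi})$, in which zero gaps are omitted. The second form of the original bound, which uses the smallest positive gap of each arm, follows from $\Delta_{i,\phi}\le1$ and $\sum_\phi N_\phi=N$.

### 4.3 Finite-Time Analysis in the Smoothly Changing Setting

**Theorem 2.** *In an SC-MAB, let $2\sigma\tau<\Delta\le\Delta_0$ and $\varepsilon:=\Delta-2\sigma\tau$. Then SW-TS satisfies*
$$\overline R_N\le F\Delta N^\beta+\left(\frac{2N}{\tau}+1\right)\frac{23K\log\tau}{\varepsilon^2}.$$

This is at most the original bound $F\Delta N^\beta+\frac{NK}{\tau}C_\tau(\varepsilon)+K\big(\frac{52\log\tau}{\varepsilon^2}+3+\frac{19}{\log\tau}\big)$.

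### 4.4 Finite-Time Analysis in the Abruptly and Smoothly Changing Setting

**Theorem 3.** *In an ASC-MAB, let $2\sigma\tau<\Delta\le\Delta_0$ and $\varepsilon:=\Delta-2\sigma\tau$. Then SW-TS satisfies*
$$\overline R_N\le F\Delta N^\beta+\tau BN^\alpha+\frac{NK}{\tau}\cdot\frac{46\log\tau}{\varepsilon^2}.$$

The original bound has the larger $C_\tau(\varepsilon)$ as its last factor.

The common lemmas are in Appendix A. Theorem 1 is proved in Appendix B. Theorems 2 and 3 are proved in Appendices C and D, which do not depend on Appendix B.

## 5. Conclusions and Future Work

The three regret theorems of Trovò et al. (2020) hold as stated, and they follow from a single charging inequality. The Bernoulli model enters mainly through the log-concavity of the posterior and a one-step likelihood-ratio computation. A natural next step is to extend the argument to other one-parameter exponential families.

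## Appendix A. Preliminaries

Write $\ell:=\log\tau$. If $\ell<5$, then $\tau\le30\ell$, and all three theorems hold because a round costs at most 1. **From now on, $\ell\ge5$.**

Let $H_t$ be the history before round $t$. Let $f_{i,t}$ and $G_{i,t}$ be the density and the distribution function of $\vartheta_{i,t}$ given $H_t$.

**Lemma 1.** *Let $f=f_{i,t}$, $G=G_{i,t}$, and $0<y<z<1$. Then*
$$G(y)\le\frac{f(y)}{f(z)},\qquad 1-G(z)\le\frac{f(z)}{f(y)},\qquad (z-y)f(z)G(y)\le1-G(y).$$

*Proof.* Since $\log f$ is concave, $f(y-u)f(z)\le f(y)f(z-u)$ for $0<u<y$. Integrating over $u$ gives the first inequality, and the second is its mirror image. For $x\in[y,z)$, the first inequality gives $f(x)\ge f(z)G(x)\ge f(z)G(y)$. Integrating over $x$ gives the third. □

**Lemma 2.** *Fix a round $t$ and numbers $v_i,z_i\in(0,1)$. Suppose that the constants $c_{i,s}$ satisfy $0\le c_{i,s}\le4(z_i-v_i)(\mu_{i,s}-z_i)$ for all $i$ and all $s\in W_t$. Then*
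$$\mathbb E\left[\prod_{i=1}^K\frac{f_{i,t}(v_i)}{f_{i,t}(z_i)}\prod_{s\in W_t}\frac1{1-c_{i_s,s}}\right]\le1 .$$
*The same bound holds with the second product replaced by $\exp\sum_{s\in W_t}c_{i_s,s}$.*

*Proof.* Note that $c_{i,s}\le(\mu_{i,s}-v_i)^2<1$. The first product splits into one factor for each $s\in W_t$. If $i_s=i$, this factor is $v_i/z_i$ after a success and $(1-v_i)/(1-z_i)$ after a failure. Given $H_s$ and $i_s=i$, its mean is
$$1-\frac{(z_i-v_i)(\mu_{i,s}-z_i)}{z_i(1-z_i)}\le1-c_{i,s}.$$
Thus, the expression in brackets is the final value of a supermartingale started at 1. The last claim follows from $e^c\le1/(1-c)$. □

When we apply Lemma 2, every arm we do not mention is dropped by taking $v_i=z_i$ and $c_{i,s}=0$. The next lemma handles samples that are too high.

**Lemma 3.** *Let $I$ be an interval of at most $\tau$ rounds, and let $0<x\le y<1$. If $\mu_{i,s}\le y-x$ for all $s\in\bigcup_{t\in I}W_t$, then*
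$$\sum_{t\in I}\mathbb P(i_t=i,\ \vartheta_{i,t}>y)\le\frac{\log|I|}{x^2}+2.$$

*Proof.* By Lemma 1, $\mathbb P(\vartheta_{i,t}>y\mid H_t)\le f_{i,t}(y)/f_{i,t}(y-x/2)$. Lemma 2 with $c_{i,s}=x^2$ then gives
$$\mathbb E\big[e^{x^2T_{i,t}}\mathbb 1\{\vartheta_{i,t}>y\}\big]\le1.$$
So the rounds with $T_{i,t}\ge x^{-2}\log|I|$ contribute at most 1 in total. At the $(k+1)$-th pull of arm $i$ in $I$, we have $T_{i,t}\ge k$. Hence, the other rounds contain at most $x^{-2}\log|I|+1$ pulls of arm $i$. □

The last lemma handles samples that are too low, by charging the rounds in which an arm is passed over to the rounds in which it is played. For a distinguished arm $*$, we write $f_t:=f_{*,t}$ and $Y_t:=\max_{i\ne*}\vartheta_{i,t}$.

**Lemma 4.** *Fix an arm $*$, a number $z\in(0,1)$, and a set $I$ of rounds. Let $m_t,w_t\ge0$ be bounded functions of $(H_t,Y_t)$ with $m_t\le(z-Y_t)_+$. For any events $A_t\subseteq\{i_t\ne*,\ w_t>0\}$,*
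$$\Big(\mathbb E\sum_{t\in I}m_t\mathbb 1_{A_t}\Big)^2\le\Big(\mathbb E\sum_{t\in I}m_tw_t\mathbb 1\{i_t=*\}\Big)\Big(\mathbb E\sum_{t\in I}\frac{\mathbb 1_{A_t}}{w_tf_t(z)}\Big),$$
*where the last summand is zero outside $A_t$.*

*Proof.* By the Cauchy–Schwarz inequality, the claim holds with the first factor replaced by $\mathbb E\sum_{t\in I}m_t^2w_tf_t(z)\mathbb 1\{i_t\ne*\}$. Given $(H_t,Y_t)$, the event $i_t\ne*$ has probability $G_{*,t}(Y_t)$. By Lemma 1,
$$m_tf_t(z)G_{*,t}(Y_t)\le1-G_{*,t}(Y_t)=\mathbb P(i_t=*\mid H_t,Y_t).$$
Multiply by $m_tw_t$, take expectations, and sum over $t$. □

## Appendix B. Abruptly Changing Setting: Proofs

*Proof of Theorem 1.* Fix a phase and number its rounds $1,\dots,n$. Let $R$ be its expected regret, $*$ an optimal arm, $\mu$ the mean of that arm, and $\Delta_i$ the gaps. Sums over $i$ range over the arms with $\Delta_i>0$. It suffices to prove
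$$R\le2\tau+\frac n\tau\sum_i\Big(\frac{52\ell}{\Delta_i}+4\Delta_i\Big).\tag{1}$$

We may assume that $n>\tau$ and that some gap is positive. We may also assume that $\mu<1$: since $R$ is a polynomial in the means, we can scale them by a factor tending to 1 from below. Let $\Delta_{\min}$ be the smallest positive gap, and set
$$\delta:=\tfrac23\Delta_{\min},\qquad Z:=\frac{n\ell}{\tau\delta},\qquad \psi(x):=x\,\mathbb 1\{x\ge\delta\},\qquad g_t:=\mu-\max_j\vartheta_{j,t}.$$

The rounds in $I:=\{\tau+1,\dots,n\}$ have their windows inside the phase, and $I$ splits into at most $n/\tau$ intervals of length at most $\tau$. If a suboptimal arm $i$ is played, then either its sample exceeds its mean by more than $\Delta_i/3$, or $\Delta_i\le\frac32\psi(g_t)$. Lemma 3 with $x=\Delta_i/3$ therefore gives
$$R\le\tau+\frac n\tau\sum_i\Big(\frac{9\ell}{\Delta_i}+2\Delta_i\Big)+\frac32\,\mathbb E\sum_{t\in I}\psi(g_t)\mathbb 1\{i_t\ne*\}.\tag{2}$$

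We will show that $g_t$ is rarely much larger than the average regret in the current window. Write $T_t:=T_{*,t}$ and $\xi_t:=\mu-\vartheta_{*,t}$, and define
$$\rho_t:=\sum_{s\in W_t}\Delta_{i_s},\qquad\gamma_t:=\frac{\rho_t}\tau+\sqrt{\frac\ell\tau},\qquad m_t:=\psi(\min\{\mu-Y_t,\gamma_t\}),$$
$$A_t:=\{i_t\ne*,\ \xi_t\ge\delta,\ T_t\xi_t^2\le\ell\}.$$
When $i_t\ne*$, we have $g_t=\mu-Y_t\le\xi_t$. Hence, the expectation in Equation (2) is at most
$$\underbrace{\mathbb E\sum_{t\in I}\big[\psi(g_t)-\psi(\min\{g_t,\gamma_t\})\big]}_{R_A}+\underbrace{\mathbb E\sum_{t\in I}\psi(\xi_t)\mathbb 1\{T_t\xi_t^2>\ell\}}_{R_B}+\underbrace{\mathbb E\sum_{t\in I}m_t\mathbb 1_{A_t}}_{R_C}.$$

**The term $R_A$.** Fix $0<u<\mu$. For each arm $j$ with $\Delta_j<u$, take $v_j=\mu-u$, take $z_j$ halfway between $v_j$ and the mean of the arm, and take $c_{j,s}=(u-\Delta_j)^2$. Since $\mathbb P(g_t\ge u\mid H_t)=\prod_jG_{j,t}(\mu-u)$, Lemmas 1 and 2 give
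$$\mathbb E\Big[\mathbb 1\{g_t\ge u\}\exp\sum_{s\in W_t}(u-\Delta_{i_s})_+^2\Big]\le1.$$
If $u>\gamma_t$, then, by convexity, the exponent is at least $\tau(u-\rho_t/\tau)^2\ge\ell$. Thus, $\mathbb P(\gamma_t<u\le g_t)\le1/\tau$, and this probability is zero for $u\ge\mu$. The summand of $R_A$ equals
$$\delta\,\mathbb 1\{\gamma_t<\delta\le g_t\}+\int_\delta^1\mathbb 1\{\gamma_t<u\le g_t\}\,du.$$
Therefore $R_A\le n/\tau\le Z/6$, as $\delta\le2/3$ and $\ell\ge5$.

**The term $R_B$.** The density $f_t$ is $T_t+1$ times a Binomial probability, so $f_t\le T_t+1$. Let $\delta\le u<\mu$. If $T_tu^2>\ell$, then $T_t>5$ and, since $xe^{-x}$ decreases for $x\ge1$,
$$f_t(\mu-u/2)\,e^{-T_tu^2}\le\tfrac65T_te^{-T_tu^2}\le\frac{6\ell}{5\tau u^2}.$$
Lemma 2 gives $\mathbb E[e^{T_tu^2}f_t(\mu-u)/f_t(\mu-u/2)]\le1$. Combining the two bounds,
$$R_B=\sum_{t\in I}\int_\delta^\mu u\,\mathbb E\big[f_t(\mu-u)\mathbb 1\{T_tu^2>\ell\}\big]du\le\frac{6n\ell}{5\tau}\log\frac1\delta\le\frac Z2,$$
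where the last step uses $\log(1/\delta)\le1/(e\delta)$.

**The term $R_C$.** We apply Lemma 4 with $z=\mu$ and $w_t=\omega(T_t)$, where
$$\omega(k):=\max\{k,1\}^{-3/4}\,\mathbb 1\{k\le\ell/\delta^2\},\qquad\sum_{k\ge0}\omega(k)\le\Omega:=4\ell^{1/4}\delta^{-1/2}.$$
Since $\omega$ is nonincreasing, the sum of $w_t\mathbb 1\{i_t=*\}$ over any $\tau$ consecutive rounds is at most $\Omega$. If $m_t>0$, then $m_t\ge\delta$ and
$$\tau m_t\le\rho_t+\sqrt{\tau\ell}\le\rho_t+\frac{\tau m_t}9+\frac{9\ell}{4\delta}.$$
So $m_t\le\frac9{8\tau}\big(\rho_t+\frac{9\ell}{4\delta}\big)$ in all cases. The regret of a round enters $\rho_t$ for at most $\tau$ consecutive values of $t$. Hence, the first factor in Lemma 4 is at most
$$\frac{9\Omega}{8\tau}\Big(R+\frac94Z\Big).$$

On $A_t$, we have $1/w_t\le(\ell/\xi_t^2)^{3/4}$. By Lemma 2 with $c_{*,s}=0$, the second factor is at most
$$\sum_{t\in I}\int_\delta^\mu\Big(\frac\ell{u^2}\Big)^{3/4}\mathbb E\Big[\frac{f_t(\mu-u)}{f_t(\mu)}\Big]du\le2n\ell^{3/4}\delta^{-1/2}.$$
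Multiplying the two factors and using the AM–GM inequality,
$$R_C\le3\sqrt{Z\big(R+\tfrac94Z\big)}\le\tfrac14R+\big(9+\tfrac9{16}\big)Z.$$

**Pseudo-regret.** The three terms sum to at most $\frac14R+\frac{41}4Z$. Substituting in Equation (2) and solving for $R$, we obtain
$$R\le1.6\,\tau+\frac n\tau\left[\sum_i\Big(\frac{14.4\,\ell}{\Delta_i}+3.2\,\Delta_i\Big)+\frac{36.9\,\ell}{\Delta_{\min}}\right].$$
Since $14.4+36.9<52$, Equation (1) follows. □

## Appendix C. Smoothly Changing Setting: Proofs

Theorems 2 and 3 both follow from a bound on half a window. Recall that $\varepsilon=\Delta-2\sigma\tau>0$.

**Lemma 5.** *Let $I=\{a,\dots,a+h-1\}$, with $h\le\lceil\tau/2\rceil$ and $a\notin\mathcal F_{\Delta,N}$. If the means are $\sigma$-Lipschitz on $W_a\cup I$, then the expected regret during $I$ is at most $23K\ell/\varepsilon^2$.*

*Proof.* Let $*$ be the best arm at round $a$. Set
$$\mu:=\mu_{*,a},\qquad D_i:=\mu-\mu_{i,a},\qquad Q:=\frac{\ell}{\varepsilon^2\Delta}.$$
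The means at round $a$ are pairwise $\Delta$-separated. So the $j$-th smallest positive $D_i$ is at least $j\Delta$, and $(K-1)\Delta\le1$. For $D\in[\Delta,\mu]$, put $\varepsilon_D:=D-2\sigma\tau\ge\varepsilon D/\Delta$. Since $2h\le\tau+1$ and $\tau\ge e^5$, we also have
$$\log h+\frac12\le\sum_{j=1}^h\frac1j\le1+\log\frac{2h+1}3\le\ell.\tag{3}$$

Let $M$ be the expected number of rounds of $I$ with $i_t\ne*$, and define
$$O_i:=\sum_{t\in I}\mathbb P\Big(i_t=i,\ \vartheta_{i,t}>\mu-\frac{D_i}2\Big),\qquad U(D):=\sum_{t\in I}\mathbb P\Big(i_t\ne*,\ Y_t\le\mu-\frac D2\Big).$$
Every pull of an arm $i\ne*$ is counted in $O_i$ or in $U(D_i)$. In the latter case, it is also counted in $U(\Delta)$.

**The terms $O_i$.** On $W_a\cup I$, the mean of arm $i$ is at most $\mu-D_i+\sigma\tau$. Lemma 3 with $x=\varepsilon_{D_i}/2\le1/2$ and Equation (3) give
$$O_i\le\frac{4\ell}{\varepsilon_{D_i}^2}\le\frac{4\ell}{\varepsilon^2}\Big(\frac\Delta{D_i}\Big)^2.\tag{4}$$

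**The term $U(D)$.** Set
$$y:=\mu-D/2,\qquad b:=\varepsilon_D/4,\qquad z:=y+b,\qquad r:=bD.$$
Let $k_t$ be the number of pulls of $*$ in $I$ before round $t$. All these pulls lie in $W_t$. The Lipschitz condition gives
$$\mu_{*,s}\ge\mu-\sigma\tau\ge z\quad(s\in W_a),\qquad\mu_{*,s}\ge\mu-\frac{\sigma\tau}2=z+\frac D4\quad(s\in I).$$
For $0<v\le y$, Lemma 2 therefore applies with $c_{*,s}=0$ on $W_a$ and $c_{*,s}=r$ on $I$:
$$\mathbb E\Big[\frac{f_t(v)}{f_t(z)}(1-r)^{-k_t}\Big]\le1.\tag{5}$$

We apply Lemma 4 with
$$A_t=\{i_t\ne*,\ Y_t\le y\},\qquad m_t=b\,\mathbb 1\{Y_t\le y\},\qquad w_t=(t-a+1)(1-r)^{k_t}.$$
Its left-hand side is $b^2U(D)^2$. At the $(k+1)$-th pull of $*$ in $I$, the number $t-a+1$ is at most $k+1$ plus the total number of pulls of the other arms in $I$. Hence, the first factor is at most
$$b\sum_{k\ge0}(M+k+1)(1-r)^k=\frac br\Big(M+\frac1r\Big)\le\frac br(M+Q),$$
where we use $1/r\le4/(\varepsilon\Delta)\le Q$.

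On $A_t$, we have $\vartheta_{*,t}\le y$. Integrating Equation (5) over $v\in(0,y)$ shows that the second factor is at most $\sum_{j\le h}1/j\le\ell$. Consequently,
$$U(D)^2\le\frac{\ell\,(M+Q)}{br}\le16\,Q\,(M+Q)\Big(\frac\Delta D\Big)^3.\tag{6}$$

**Solving for $M$.** By Equation (4) and $(K-1)\Delta\le1$, we have $\sum_{i\ne*}O_i\le4Q$. Since $M\le\sum_{i\ne*}O_i+U(\Delta)$, Equation (6) gives
$$M+Q\le5Q+4\sqrt{Q(M+Q)}.$$
Thus, $M+Q\le25Q$, and Equation (6) yields $U(D)\le20\,Q\,(\Delta/D)^{3/2}$.

**Pseudo-regret.** During $I$, each mean stays within $\sigma\tau/2<\Delta/4$ of its value at round $a$. So arm $*$ remains optimal, and a pull of arm $i\ne*$ costs at most $\min\{1,\frac32D_i\}$. The regret due to arm $i$ is at most
$$O_i+\frac32D_iU(D_i)\le\frac\ell{\varepsilon^2}\left[4\Big(\frac\Delta{D_i}\Big)^2+30\sqrt{\frac\Delta{D_i}}\right].$$
The bracket is at most 34 for the second-best arm. It is at most 23 for each remaining arm, since these have $D_i\ge2\Delta$. Finally, $34+23(K-2)\le23K$. □

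*Proof of Theorem 2.* Cover the rounds outside $\mathcal F_{\Delta,N}$ greedily. Each interval starts at the first such round not yet covered and contains $\lceil\tau/2\rceil$ rounds, or stops at the horizon. There are at most $2N/\tau+1$ intervals, and Lemma 5 applies to each. The uncovered rounds cost at most $|\mathcal F_{\Delta,N}|\le F\Delta N^\beta$. □

## Appendix D. Abruptly and Smoothly Changing Setting: Proofs

*Proof of Theorem 3.* Discard the first $\min\{\tau,N_\phi\}$ rounds of each phase $\phi$, at a total cost of at most $\tau BN^\alpha$. Every remaining round has its window inside its own phase.

In each phase with $N_\phi>\tau$, cover the remaining rounds outside $\mathcal F_{\Delta,N}$ greedily as above, stopping at the end of the phase. This takes at most $2(N_\phi-\tau)/\tau+1\le2N_\phi/\tau$ intervals. By Assumption 4, Lemma 5 applies to each of them. All rounds neither discarded nor covered lie in $\mathcal F_{\Delta,N}$. Since $\sum_\phi N_\phi=N$,
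$$\overline R_N\le F\Delta N^\beta+\tau BN^\alpha+\frac{2N}\tau\cdot\frac{23K\ell}{\varepsilon^2}.\qquad\square$$
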